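\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Block Encoding Can Reduce the Rate of Index Coding\\ by a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that block encoding can lower the transmission rate of an Index Coding instance by a factor polynomial in its size, even in comparison with non-linear scalar codes. In the Index Coding problem, a server broadcasts to clients, each of which wants one message and already holds some of the others.

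We construct an infinite family of instances with $k$ messages, one client per message, and symmetric side information. In each of them a binary vector linear code attains the optimal rate $\beta$, while every code, linear or not, for messages of at most $k^c$ bits has rate at least $k^c\beta$. Here $c>0$ is a very small absolute constant. More generally, for every $\varepsilon>0$ there is a family in which a block length $N=k^{\Theta(1)}$ improves on all binary scalar codes by a factor of at least $N^{1/2-\varepsilon}$. The lower bounds remain true for randomized encoders, and when each client may err with probability $1/4$ on uniformly distributed messages.
\end{abstract}

\section{Introduction}

The Index Coding problem \cite{BK98,BBJK06} asks how many symbols a server must broadcast so that each of its clients can recover one message, given some of the other messages as side information. El Rouayheb, Sprintson and Georghiades \cite{ESG08} showed that this problem is as expressive as Network Coding where linear codes are concerned. Their reduction was later extended to non-linear codes \cite{EEL15}.

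A basic design question is whether it pays to cut the messages into packets and to encode the packets jointly. Consider five clients on a cycle, each holding the messages wanted by its two neighbors. If the messages are single bits, the server has to send three bits. If they have two bits each, five bits suffice: every message lends one bit to each of its two edges, and the server sends one sum per edge. The rate drops from $3$ to $5/2$. We ask how large such a gain can be.

For a single receiver whose side information is known to the sender, Witsenhausen \cite{W76} showed that block encoding gains nothing. The first application in \cite{ESG08} was to show that Index Coding behaves differently. There, the M-network of \cite{MEHK03} and the non-Pappus matroid yield two instances in which block length two beats every scalar \emph{linear} code. Scalar non-linear codes can be far shorter than scalar linear ones \cite{LS07}, so the gain due to block length has to be measured against all scalar codes.

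Alon et al.\ \cite{AHLSW08} proved that this gain is unbounded, using instances in which several clients want the same message. For undirected side information graphs, Blasiak, Kleinberg and Lubetzky \cite{BKL10} showed that the \emph{difference} between the scalar rate and the limiting rate can be linear in the number of messages. Recently, Chen \cite{C26} proved that it is undecidable whether the rate of a given scalar code can be improved. To our knowledge, no published ratio between the optimal scalar rate and the limiting rate exceeds a polylogarithmic function of the number of messages.

The usual tools do not give a polynomial ratio. Information inequalities that scale linearly bound the rate at all block lengths at once, so they cannot separate one block length from another. Time sharing among scalar codes gains only a factor logarithmic in the number of clients, because a small random sample of those codes already serves everyone. The lexicographic product amplifies the gap between linear and non-linear codes \cite{BKL11}, but it supplies its outer factor with long messages for free.

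\subsection*{Contributions}

First, we show that the gain can be polynomial. We give undirected side information graphs on $k$ vertices for which every code with messages of at most $k^c$ bits has a rate at least $k^c$ times that of a vector linear code. The absolute constant $c>0$ is very small, and we make no attempt to optimize it. The graphs are the strong powers of one fixed graph.

Second, we bound the rate of these instances at every block length. For every $\varepsilon>0$, the fixed graph can be chosen so that its large powers attain their optimal rate $\beta$ at a binary block length $N=k^{\Theta(1)}$, while binary block length $n$ requires rate at least $N^{-\varepsilon}\sqrt{N/n}\,\beta$. For comparison, block length $N$ can never gain more than a factor $N$. Our bounds apply to the mutual information between the messages and the broadcast, and they allow each client an error probability of $1/4$.

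The proof follows a fractional moment of the information density through the factors of the product. This quantity does not scale linearly, so it can detect the length of the messages. The vector code that we use is the standard one behind the fractional Haemers bound \cite{BC19}, and the plan of amplifying a gap by a graph product comes from \cite{BKL11}. We also use standard tail bounds for information densities \cite{H03}, the Hellinger distance as in information complexity \cite{BJKS04}, and the Efron--Stein decomposition \cite{ES81}.

\section{Model}

\subsection{Index Coding}

An instance $\cI$ consists of
\begin{enumerate}
\item a set of messages $\{x_v;\ v\in V\}$, with $k=|V|$;
\item one client for each $v\in V$, who wants $x_v$ and holds the messages indexed by a set $H_v\subseteq V\setminus\{v\}$.
\end{enumerate}
The instance is \emph{symmetric} if $v'\in H_v$ implies $v\in H_{v'}$.

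\begin{definition}[Index Code]
Let $\Sigma$ be an alphabet of size $q\ge2$. An $(n,q)$ \emph{index code} of length $\ell$ is a function $f:(\Sigma^n)^V\to\Sigma^\ell$ such that, for every $v$, the message $x_v$ is determined by $f(x)$ and $(x_{v'})_{v'\in H_v}$.
\end{definition}

Following \cite{ESG08}, we write $\lambda(n,q)$ for the smallest rate $\ell/n$ of such a code, and $\lambda^*(n,q)$ for the smallest rate of a linear one. The \emph{broadcast rate} is $\beta=\inf_{n,q}\lambda(n,q)$.

\subsection{Broadcast Schemes}

Our lower bounds hold in a more permissive model. All logarithms are natural, and $z_+=\max(z,0)$.

\begin{definition}[Broadcast Scheme]
A \emph{scheme} of message size $L\ge\ln2$ is a pair $(X,Y)$ of finite-valued random variables such that
\begin{itemize}
\item[(B1)] the components of $X=(X_v)_{v\in V}$ are independent and uniform on a set with $e^L$ elements;
\item[(B2)] for every $v$, some function of $Y$ and $(X_{v'})_{v'\in H_v}$ equals $X_v$ with probability at least $3/4$.
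\end{itemize}
Its \emph{information rate} is $I(X;Y)/L$.
\end{definition}

An $(n,q)$ index code of length $\ell$ gives a scheme with $L=n\ln q$ and information rate at most $\ell/n$.

Fix a scheme and a number $\theta$ with $1/2<\theta<1$. Let $\nu$ be the product of the uniform probability measure on the values of $X$ and the counting measure on the values of $Y$. For $A\subseteq V$ let
\[
p_A(x,y)=\Pr[\,Y=y\mid X_v=x_v\text{ for all }v\notin A\,].
\]
This is a probability density with respect to $\nu$. If $\Av_S$ denotes averaging over the coordinates in $S$, then $p_{A\cup S}=\Av_Sp_A$. For $S,A\subseteq V$ define
\begin{align*}
Z(S|A)&=\ln\frac{p_A(X,Y)}{p_{A\cup S}(X,Y)}, &
r(S|A)&=\bigl(Z(S|A)-1\bigr)_+,\\
h(S|A)&=\int\bigl(\sqrt{p_A}-\sqrt{p_{A\cup S}}\bigr)^2d\nu, &
\Phi(S|A)&=h(S|A)+\E\bigl[r(S|A)^\theta\bigr].
\end{align*}
Note that the set after the bar lists \emph{unknown} messages. The random variable $Z(S|A)$ is the information density about the messages in $S\setminus A$ for an observer who knows those outside $A\cup S$. It is finite almost surely.

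\begin{lemma}\label{lem:basic}
Let $A\subseteq A'$ and $S\subseteq S'$, and let $S''$ be arbitrary. Then:
\begin{itemize}
\item[(Z1)] $Z(S\cup S''|A)=Z(S|A)+Z(S''|A\cup S)$, and $\E Z(V|\emptyset)=I(X;Y)$;
\item[(Z2)] $\E Z(S|A')\le\E Z(S|A)$, and $\Phi(S|A)\le4\,\E Z(S|A)$;
\item[(Z3)] $h(S|A')\le h(S|A)\le4h(S'|A)$;
\item[(Z4)] $\Pr[Z(S|A)>1]\le7h(S|A)$, and $\Pr[Z(S|A)<-u]\le7e^{-u}h(S|A)$ for $u\ge1$;
\item[(Z5)] $\Pr[Z(S|A')-Z(S|A)>u]\le14e^{-u/2}h(S|A)$ for $u\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
(Z1) is immediate. The Hellinger distance does not increase when $\Av_{A'}$ is applied to both densities, which gives the first inequality in (Z3). The second follows from the first and the triangle inequality through $p_{A\cup S'}$.

Write $Z=Z(S|A)$. Where $|Z|>1$, the larger of $p_A$ and $p_{A\cup S}$ is at most $(1-e^{-1/2})^{-2}<7$ times $(\sqrt{p_A}-\sqrt{p_{A\cup S}})^2$. Where $Z<-u$, we also have $p_A\le e^{-u}p_{A\cup S}$. Integrating $p_A$ gives (Z4).

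Let $\Delta=Z(S|A')-Z(S|A)$. Given $Y$ and the messages outside $A'$, the messages in $A'\setminus A$ have density $p_A/p_{A'}$. Hence the conditional expectation of $e^\Delta$ is at most $\Av_{A'}p_{A\cup S}/p_{A'\cup S}=1$. Jensen's inequality gives $\E\Delta\le0$, the first part of (Z2). If $\Delta>u$, then $Z(S|A)<-u/2$ or $Z(S|A')>u/2$. The second event is determined by the conditioning, so given that event, $\Delta>u$ has probability at most $e^{-u}$. Now (Z5) follows from (Z4) and (Z3).

Finally, $\E Z$ is the relative entropy of $p_A$ with respect to $p_{A\cup S}$, so it is at least $h(S|A)$. Since $\E e^{-Z}\le1$, we also have $\E Z\ge\E[Z-1+e^{-Z}]$. The function $z-1+e^{-z}$ is non-negative, and for $z\ge1$ it is at least $z/e\ge(z-1)^\theta/e$. Thus $\Phi(S|A)\le(1+e)\E Z$.
\end{proof}

\subsection{Symplectic Spaces}

Let $\Omega$ be a vector space of dimension $2M$ over the field with $Q=2^\kappa$ elements, equipped with a non-degenerate alternating form. A \emph{subspace of rank $t$} is a subspace of dimension $2t$ on which the form is non-degenerate. A \emph{plane} is a subspace of rank one. If $W$ has rank $t$, then $\Omega=W\oplus W^\perp$. By Witt's theorem \cite{A57}, the isometry group of $\Omega$ acts transitively on the chains of subspaces with prescribed ranks.

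A pair $(U,U')$ of subspaces of rank $t$ is \emph{generic} if $U+U'$ is a subspace of rank $2t$ and $U\cap U'^\perp=0$. By transitivity, all subspaces of rank $2t$ are spanned by the same number of generic pairs.

\begin{lemma}\label{lem:generic}
Inside a subspace of rank at least $2t$, two independent uniform subspaces of rank $t$ form a generic pair with probability at least $1-20t/Q$.
\end{lemma}

\begin{proof}
Draw two lists of $2t$ independent uniform vectors. Consider the determinants of the Gram matrix of all $4t$ vectors, of its two diagonal blocks, and of one off-diagonal block. Each is a non-zero polynomial in the coordinates, and their product has degree at most $20t$. By the Schwartz--Zippel lemma \cite{S80}, all four are non-zero with probability at least $1-20t/Q$. In that case the two lists span a generic pair. Conditioned on the two diagonal blocks being non-singular, the spans are independent uniform subspaces of rank $t$.
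\end{proof}

\section{Main Result}

In this section we construct the instances and bound their rates from both sides. Fix $1/2<\theta<1$ and an integer $T\ge2$. Choose an integer $d$, and then a multiple $m$ of $T$, so large that
\begin{equation}\label{eq:parameters}
2T\,d^{\,1-2\theta}\le T^\theta,\qquad
2\Bigl(\frac{T^4}{m^2}\Bigr)^{\theta}\le\frac1M,\qquad\text{where }M=4md .
\end{equation}
Both choices are possible because $2\theta>1$. The field size $Q=2^\kappa$ will be chosen last. Let $\cU$ be the set of subspaces of rank $T$ in $\Omega$.

\begin{definition}\label{def:instance}
For $D\ge1$, the instance $\cI_D$ is defined as follows:
\begin{enumerate}
\item the messages are indexed by $V=\cU^D$;
\item the client of $v=(U_1,\dots,U_D)$ holds the message $v'=(U'_1,\dots,U'_D)\ne v$ unless $U'_t\perp U_t$ for some $t$.
\end{enumerate}
\end{definition}

The instance $\cI_D$ is symmetric. Its side information graph is the $D$-th strong power of the non-orthogonality graph on $\cU$.

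\begin{theorem}\label{th:main}
If $\kappa$ is large enough in terms of $\theta,T,d,m$, then the following hold for every $D\ge1$.
\begin{enumerate}
\item[(a)] The instance $\cI_D$ has $\beta=\lambda^*(N,2)=(M/T)^D$, where $N=\kappa(2T)^D$.
\item[(b)] Every scheme for $\cI_D$ of message size $L$ satisfies
\[
I(X;Y)\ \ge\ \frac{L^\theta}{256}\Bigl(\frac{M}{12\,T^\theta}\Bigr)^{D}.
\]
\end{enumerate}
\end{theorem}

We prove (b) one coordinate at a time. The next definition describes what a single coordinate looks like when the others are held fixed.

\begin{definition}[Slicing]
A \emph{slicing} consists of a set $A_0\subseteq V$ and sets $S_U\subseteq B_U\subseteq V$ for $U\in\cU$, where the sets $S_U$ are pairwise disjoint. For a subspace $W$ of $\Omega$, put
\[
S[W]=\bigcup_{U\subseteq W}S_U,\qquad B[W]=A_0\cup\bigcup_{U\subseteq W}B_U .
\]
We abbreviate $\Phi(S[W']\,|\,B[W])$ to $\Phi[W'|W]$, and likewise for $Z$, $r$ and $h$. A subscript $*$ stands for the argument $[\Omega|0]$. For example, $\Phi_*=\Phi(S[\Omega]\,|\,A_0)$.
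\end{definition}

The following lemma disposes of bounded information densities. It says that over a large field they are of almost no use to a typical client.

\begin{lemma}\label{lem:soft}
For every $\eta>0$, if $Q$ is large enough in terms of $\theta$, $T$ and $\eta$, then every scheme and every slicing satisfy
\[
\avg_{U\in\cU}\,h[U|U^\perp]\ \le\ \eta\,\Phi_* .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=20T/Q$ and $\gamma=(3\epsilon)^{1/3}$, and assume $\gamma\le1$. Call $U$ \emph{isolated} in a family $\cS\subseteq\cU$ if $U\in\cS$ and no member of $\cS$ lies in $U^\perp$. We first show that at most a fraction $\gamma$ of $\cU$ is isolated in any $\cS$.

Let $\alpha=|\cS|/|\cU|>0$. Choose $U$ uniformly, and let $\zeta$ be the fraction of the rank $T$ subspaces of $U^\perp$ that belong to $\cS$. Then $\E\zeta=\alpha$ and $\E\zeta^2=\Pr[U',U''\in\cS]$, where $U',U''$ are independent and uniform in $U^\perp$. Since $M\ge3T$, this pair is generic with probability at least $1-\epsilon$. Given that it is generic, its span is uniform in $\Omega$, so the pair is uniform among all generic pairs of $\Omega$. Using Lemma~\ref{lem:generic} once more, we get
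\[
\E\zeta^2\le\epsilon+\frac{\alpha^2}{1-\epsilon}\le\alpha^2+3\epsilon .
\]
By Chebyshev's inequality, $\Pr[\zeta=0]\le3\epsilon/\alpha^2$. The isolated fraction is therefore at most $\min(\alpha,3\epsilon/\alpha^2)\le\gamma$.

Let $\E'$ denote expectation under the density $p_{A_0\cup S[\Omega]}$, and put $\rho=p_{A_0}/p_{A_0\cup S[\Omega]}$. Under $\E'$, the groups of coordinates $S_U$ are independent and uniform, given $y$ and the remaining coordinates. Fix $K>e$ and write $\rho=\rho_0+\rho_1$ with $\rho_0=\min(\rho,K)$. Then
\begin{equation}\label{eq:truncate}
\E'(\rho_0-1)^2\le4Kh_*,\qquad
\E'\rho_1\le\Pr[Z_*>\ln K]\le\frac{\Phi_*}{(\ln K-1)^\theta}.
\end{equation}
Let $f_U=\Av_{S[U^\perp]}\rho_0$ and $g_U=\Av_{S_U}f_U$. The function $(\sqrt a-\sqrt b)^2$ is convex and homogeneous in $(a,b)$, hence subadditive. Together with (Z3), this gives
\[
h[U|U^\perp]\le h\bigl(S_U\,|\,A_0\cup S[U^\perp]\bigr)
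\le\E'\bigl(\sqrt{f_U}-\sqrt{g_U}\bigr)^2+2\,\E'\rho_1 .
\]

Expand $\rho_0$ into its orthogonal Efron--Stein components with respect to the groups $S_U$. These components are indexed by the families $\cS\subseteq\cU$. The function $f_U-g_U$ is the sum of those in which $U$ is isolated. Hence
\[
\avg_U\,\E'(f_U-g_U)^2\le\gamma\,\E'(\rho_0-1)^2 .
\]
For $f,g\ge0$ and $0<\tau\le1/2$ we have
\[
(\sqrt f-\sqrt g)^2\le(f-g)^2/\tau+4\tau(g-1)^2 .
\]
Indeed, the first term suffices if $\max(f,g)\ge\tau$, and the second suffices otherwise. Also, $\E'(g_U-1)^2\le\E'(\rho_0-1)^2$. Taking $\tau=\sqrt\gamma/2$ and using \eqref{eq:truncate}, we obtain
\[
\avg_U\,h[U|U^\perp]\le\Bigl(16K\sqrt\gamma+\frac2{(\ln K-1)^\theta}\Bigr)\Phi_* .
\]
It remains to choose $K$, and then $Q$, large enough.
\end{proof}

Next we define a \emph{random flag}. Choose a uniform chain $0=W_0\subset W_1\subset\dots\subset W_M=\Omega$ in which $W_w$ has rank $w$. Keep $W_0$ and $W_M$. In addition, with probability $1/3$ each, keep
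\begin{enumerate}
\item[(i)] nothing else;
\item[(ii)] the whole chain;
\item[(iii)] the members whose rank lies in a uniformly chosen residue class modulo $2d$.
\end{enumerate}
A \emph{step} of the flag is a pair $W\subset W'$ of consecutive kept members.

\begin{proposition}\label{prop:level}
If $\kappa$ is large enough in terms of $\theta,T,d,m$, then every scheme and every slicing satisfy
\[
\avg_{U\in\cU}\,\Phi[U|U^\perp]\ \le\ \frac{12\,T^\theta}{M}\ \E\sum_{\text{\rm steps }W\subset W'}\Phi[W'|W].
\]
\end{proposition}

The idea is to split the information received by a client into $T$ parts. Each part is bounded by the information in either of two almost independent steps of rank one. For this reason, concentrating the information in a few rare steps does not help the clients.

\begin{proof}
Assume $Q\ge40T$. Let $\sigma(w,w')$ be the average of $\Phi[W'|W]$ over all $W\subset W'$ of ranks $w$ and $w'$. The expected sums over the steps in cases (i), (ii) and (iii) are $\Phi_*$, $\Sigma_1$ and $\Sigma_2$, where
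\[
\Sigma_1=\sum_{w=0}^{M-1}\sigma(w,w+1),\qquad
\Sigma_2\ge\frac1{2d}\sum_{w=0}^{M-2d}\sigma(w,w+2d).
\]
Below, $\Gamma,\Gamma_1,\Gamma_2,\dots$ are constants, at least $1$, that are bounded in terms of $M$ alone. In particular, they do not depend on $Q$, the scheme or the slicing.

\medskip\noindent\emph{Step 1: a random configuration.}
Make the following choices uniformly, one after another, and independently of $(X,Y)$:
\begin{enumerate}
\item an integer $s\in\{0,\dots,M/2-1\}$, and mutually orthogonal subspaces $R_0,R_1,\dots,R_m$ of ranks $s,2d,\dots,2d$;
\item for each $1\le l\le m$, a chain $R_{l,d}\subset\dots\subset R_{l,2d}=R_l$ in which $R_{l,j}$ has rank $j$;
\item for each $l$ and each $d<j\le2d$, mutually orthogonal planes $a_{l,j,1},\dots,a_{l,j,d}$ in $R_{l,j}$;
\item for each $l$, a \emph{mark} $(j_l,i_l)$ among the $d^2$ pairs $(j,i)$;
\item a subset $J$ of $\{1,\dots,m\}$ of size $T$.
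\end{enumerate}
We call the outcome of the first three choices the \emph{frame}. Put
\[
a_l=a_{l,j_l,i_l},\qquad U_J=\bigoplus_{l\in J}a_l\in\cU,\qquad
W^\circ=R_0\oplus\bigoplus_{l\in\{1,\dots,m\}\setminus J}R_l .
\]
Let $o_l$ be the plane $R_{l,j_l}\cap R_{l,j_l-1}^\perp$. Given $R_{l,j_l}$, the planes $a_l$ and $o_l$ are independent and uniform in it. Call the configuration \emph{good} if $(a_l,o_l)$ is generic for every $l\in J$. By Lemma~\ref{lem:generic}, this has probability at least $1/2$. The event is independent of $s$ and invariant under isometries. In particular, $U_J$ is uniform in $\cU$ given that the configuration is good.

In a good configuration, define for $l\in J$ the rank two subspace $G_l=a_l+o_l$ and the plane $b_l=G_l\cap o_l^\perp$. Put
\[
W=W^\circ\oplus\bigoplus_{l\in J}\bigl(R_{l,j_l}\cap G_l^\perp\bigr).
\]
Then $W$ is non-degenerate and orthogonal to every $G_l$. Moreover,
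\begin{equation}\label{eq:inclusions}
W^\circ\subseteq W\subseteq U_J^\perp,\qquad R_{l,j_l-1}\subseteq W\oplus b_l .
\end{equation}

We claim that, given goodness, $J$ and $W$, each pair $(a_l,b_l)$ with $l\in J$ is uniform among the generic pairs of planes in $W^\perp$. By invariance, $G_l$ is a uniform rank two subspace of $W^\perp$. Now condition also on $W^\circ$ and on all $R_{l',j_{l'}}$ and $G_{l'}$ with $l'\in J$. Then $(a_l,o_l)$ is uniform among the generic pairs spanning $G_l$. Two planes $a,o$ of $G_l$ form such a pair exactly when $a$ meets both $o$ and $G_l\cap o^\perp$ trivially. Hence replacing $o$ by $G_l\cap o^\perp$ permutes these pairs, and the claim follows.

\medskip\noindent\emph{Step 2: approximate rank inequalities.}
Fix the frame. List the subspace $\Omega$ and, for all marks and all $J$, the subspaces
\[
U_J,\quad U_J^\perp,\quad W^\circ,\quad W^\circ\oplus a_{l,j,i},\quad W^\circ\oplus R_l\qquad(l\in J),
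\]
together with $W$, $W\oplus a_l$ and $W\oplus b_l$ whenever the configuration is good. A \emph{target} is a union of sets $S[\cdot]$ of listed subspaces. A \emph{context} is a union of $A_0$ and sets $S[\cdot]$ and $B[\cdot]$ of listed subspaces. The number of targets and contexts is bounded in terms of $M$.

Let $\Xi$ be the maximum of $0$, of all $-Z(S|C)$, and of all $Z(S|C')-Z(S|C)$, where $S$ is a target and $C\subseteq C'$ are contexts. By (Z3), we always have $h(S|C)\le4h_*$. So (Z4) and (Z5) give $\Pr[\Xi>u]\le\Gamma_1e^{-u/2}h_*$ for $u\ge2$, and therefore
\begin{equation}\label{eq:noise}
\E(\Xi-u)_+^\theta\le\Gamma_2\,e^{-u/2}\,\Phi_*\qquad(u\ge2).
\end{equation}

Put $\xi=1+\Xi$. We write $f\preceq g$ if $f\le g+\Gamma\xi$ almost surely for some constant $\Gamma$. For targets and contexts we have $|r(S|C)-Z(S|C)|\le\xi$. Hence $r$ obeys the chain rule (Z1) up to an error of $3\xi$, and $r(S|C')\preceq r(S|C)$ for $C\subseteq C'$. Since $r\ge0$, we obtain the following rules:
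\begin{itemize}
\item[(R1)] $r(S|C')\preceq r(S'|C)$ if $S\subseteq S'$ and $C\subseteq C'$;
\item[(R2)] $r(S|C)\preceq r\bigl(S\,|\,C\cup\bigcup_iS_i\bigr)+\sum_ir(S_i|C)$;
\item[(R3)] $\sum_ir(S_i|C_i)\preceq r(S|C)$ if $S_i\subseteq S$ and $C_i\supseteq C\cup S_1\cup\dots\cup S_{i-1}$ for all $i$.
\end{itemize}
In each use below, the number of terms is bounded in terms of $M$.

\medskip\noindent\emph{Step 3: a pointwise bound.}
For $l\in J$ put $P_{l,j,i}=S[W^\circ\oplus a_{l,j,i}]$ and $P_l=P_{l,j_l,i_l}$. Define two kinds of error terms:
\begin{align*}
\omega_J&=r\Bigl(S[U_J]\ \Big|\ A_0\cup\bigcup_{|J'\cap J|\le1}S[U_{J'}]\Bigr),\\
\chi_l&=r\Bigl(P_l\ \Big|\ B[W^\circ]\cup\bigcup_{j\le j_l,\ (j,i)\ne(j_l,i_l)}P_{l,j,i}\Bigr).
\end{align*}
Here $J'$ ranges over subsets of size $T$, with the same marks. Both terms are defined whether or not the configuration is good.

We first show that they are small on average. A maximal family of $T$-subsets of $\{1,\dots,m\}$ with pairwise intersections of size at most one has at least
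\[
\binom mT\Big/\left(\binom T2\binom{m-2}{T-2}\right)\ \ge\ \frac{m^2}{T^4}
\]
members. By (R3), the sum of $\omega_J$ over such a family is $\preceq r_*$. Averaging over the images of one family under all permutations of $\{1,\dots,m\}$ gives $\avg_J\omega_J\preceq(T^4/m^2)\,r_*$. Next, $W^\circ$ does not depend on the marks. Ordering the $d^2$ possible marks of $l$ lexicographically, we see from (R3) that the sum of $\chi_l$ over them is $\preceq r[W^\circ\oplus R_l\,|\,W^\circ]$.

If non-negative numbers satisfy $\sum_iz_i\le z+z'$, then $\sum_i(z_i-z')_+\le z$. So, for a suitable $\Gamma_3$, the quantities $\omega'_J=(\omega_J-\Gamma_3\xi)_+$ and $\chi'_l=(\chi_l-\Gamma_3\xi)_+$ satisfy
\begin{equation}\label{eq:errors}
\avg_J\,\omega'_J\le\frac{T^4}{m^2}\,r_*,\qquad
\avg_{(j_l,i_l)}\,\chi'_l\le\frac1{d^2}\,r[W^\circ\oplus R_l\,|\,W^\circ].
\end{equation}

Now let the configuration be good, and put $C=B[U_J^\perp]$. For a plane $a$ in $W^\perp$, write $g(a)=r[W\oplus a\,|\,W]$. If $J'\cap J=\emptyset$, then $U_{J'}\subseteq U_J^\perp$, so $S[U_{J'}]\subseteq C$. If $J'\cap J=\{l\}$, then $S[U_{J'}]\subseteq P_l$. Thus (R2) and (R1) give
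\[
r[U_J|U_J^\perp]\ \preceq\ \omega_J+\sum_{l\in J}r(P_l|C).
\]

We bound $r(P_l|C)$ in two ways. First, $P_l\subseteq S[W\oplus a_l]$ and $B[W]\subseteq C$, so $r(P_l|C)\preceq g(a_l)$. Second, consider the sets $P_{l,j,i}$ in the definition of $\chi_l$. If $j<j_l$, then $P_{l,j,i}\subseteq S[W\oplus b_l]$ by \eqref{eq:inclusions}. If $j=j_l$ and $i\ne i_l$, then $a_{l,j,i}\perp U_J$, so $P_{l,j,i}\subseteq C$. Hence
\[
r(P_l|C)\ \preceq\ r\bigl(P_l\,|\,C\cup S[W\oplus b_l]\bigr)+r\bigl(S[W\oplus b_l]\,|\,C\bigr)\ \preceq\ \chi_l+g(b_l).
\]
Altogether,
\[
r[U_J|U_J^\perp]\ \le\ F+\omega'_J+\sum_{l\in J}\chi'_l+\Gamma_4\,\xi,
\qquad\text{where }F=\sum_{l\in J}\min\{g(a_l),g(b_l)\}.
\]
Choose $u\ge2$ with $2\Gamma_4\Gamma_2e^{-u/2}\le1/M$, and put $\Lambda=\Gamma_4(1+u)$. Since $z^\theta$ is subadditive,
\begin{equation}\label{eq:pointwise}
r[U_J|U_J^\perp]^\theta\le\Lambda\,\mathbf 1\bigl\{Z[U_J|U_J^\perp]>1\bigr\}+F^\theta+(\omega'_J)^\theta+\sum_{l\in J}(\chi'_l)^\theta+\Gamma_4(\Xi-u)_+^\theta .
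\end{equation}
The indicator may be inserted because the left side vanishes when $Z[U_J|U_J^\perp]\le1$.

\medskip\noindent\emph{Step 4: averaging.}
We take the expectation of \eqref{eq:pointwise} over $(X,Y)$ and over the configuration, conditioned to be good. Let $\bar h=\avg_Uh[U|U^\perp]$. By (Z4), the first term on the right contributes at most $7\Lambda\bar h$.

For the second term, fix $(X,Y)$, $J$ and $W$, and let $a$ range over the planes of $W^\perp$. At least half of the pairs of such planes are generic. The claim in Step 1 and the inequality $\theta\ge1/2$ therefore give
\[
\E\min\{g(a_l),g(b_l)\}\le\E\sqrt{g(a_l)g(b_l)}
\le2\Bigl(\avg_a\sqrt{g(a)}\Bigr)^2\le2\Bigl(\avg_a\,g(a)^\theta\Bigr)^{1/\theta}.
\]
By Jensen's inequality, the conditional expectation of $F^\theta$ is at most $2T^\theta\avg_ag(a)^\theta$. Because of the random choice of $s$, the rank of $W$ takes each value with probability at most $2/M$. Given its rank, $W$ is uniform. Hence $F^\theta$ contributes at most $(4T^\theta/M)\Sigma_1$.

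For the last three terms we remove the conditioning on goodness, at the cost of a factor $2$. By \eqref{eq:errors}, Jensen's inequality and \eqref{eq:parameters}, the term $(\omega'_J)^\theta$ contributes at most $\Phi_*/M$. The rank of $W^\circ$ also takes each value with probability at most $2/M$. So the terms $(\chi'_l)^\theta$ contribute at most
\[
2T\,d^{-2\theta}\cdot\frac2M\sum_{w=0}^{M-2d}\sigma(w,w+2d)
\ \le\ \frac{8T\,d^{\,1-2\theta}}M\,\Sigma_2\ \le\ \frac{4T^\theta}M\,\Sigma_2 .
\]
By \eqref{eq:noise} and the choice of $u$, the last term contributes at most $\Phi_*/M$. Adding $\bar h$ to both sides, we get
\[
\avg_U\,\Phi[U|U^\perp]\le(1+7\Lambda)\bar h+\frac2M\Phi_*+\frac{4T^\theta}M(\Sigma_1+\Sigma_2).
\]
The constant $\Lambda$ does not depend on $Q$. By Lemma~\ref{lem:soft}, the first term is at most $\Phi_*/M$ once $Q$ is large. The right side is then at most $(4T^\theta/M)(\Phi_*+\Sigma_1+\Sigma_2)$, which is the asserted bound.
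\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Identify the $N$-bit message of $v=(U_1,\dots,U_D)$ with a vector of $U_1\otimes\dots\otimes U_D\subseteq\Omega^{\otimes D}$, linearly over $GF(2)$. The server broadcasts the sum of all messages, which takes $\kappa(2M)^D$ bits. Client $v$ subtracts the messages that it holds and applies $\pi_1\otimes\dots\otimes\pi_D$, where $\pi_t$ is the projection onto $U_t$ along $U_t^\perp$. This map fixes $x_v$ and annihilates every other message that the client lacks. Hence $\lambda^*(N,2)\le(M/T)^D$.

Conversely, $\Omega$ is an orthogonal sum of $M/T$ members of $\cU$. Their $D$-tuples index $(M/T)^D$ messages, none of which is held by the client of another. Once all remaining messages are fixed, the broadcast must determine these. So $\lambda(n,q)\ge(M/T)^D$ for all $n$ and $q$.

(b) To a list of $D$ pairs of subspaces $(W_t,W'_t)$ we attach the value $\Phi(S|A)$, where
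\[
S=\{(U_t)_t;\ U_t\subseteq W'_t\text{ for all }t\},\qquad
A=\{(U_t)_t;\ U_t\subseteq W_t\text{ for some }t\}.
\]
For $0\le t\le D$, let $\Psi_t$ be the expected sum of these values when the first $t$ pairs run over the steps of $t$ independent random flags, and the remaining pairs are $(U^\perp,U)$ for independent uniform $U\in\cU$.

Fix all pairs except the $t$-th. Let $A_0$ consist of the messages with $U_{t'}\subseteq W_{t'}$ for some $t'\ne t$. Let $B_U$ consist of the messages with $U_t=U$, and let $S_U$ consist of the members of $B_U$ with $U_{t'}\subseteq W'_{t'}$ for all $t'\ne t$. This is a slicing, and the value of the list is $\Phi[W'_t|W_t]$. Proposition~\ref{prop:level} gives $\Psi_{t-1}\le(12T^\theta/M)\Psi_t$. Hence
\begin{equation}\label{eq:hybrid}
\Psi_0\le(12T^\theta/M)^D\,\Psi_D .
\end{equation}

To bound $\Psi_D$, fix the $D$ flags. Each choice of one step from every flag gives a box $S\setminus A$, and these boxes partition $V$. Order them lexicographically. The union $A^-$ of the boxes that precede $S\setminus A$ is contained in $A$. By (Z2),
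\[
\Phi(S|A)=\Phi(S\setminus A\,|\,A)\le4\,\E Z(S\setminus A\,|\,A^-).
\]
Summing over the boxes and using (Z1), we obtain $\Psi_D\le4I(X;Y)$.

In each term of $\Psi_0$ we have $S=\{v\}$ and $A=V\setminus(H_v\cup\{v\})$ for some $v$. The event that client $v$ decodes correctly has probability at least $3/4$ under $p_A$. Under $p_{A\cup\{v\}}$ its probability is at most $e^{-L}\le1/2$. The total variation distance is at most $\sqrt{h(S|A)}$, so $h(S|A)\ge1/16$. Moreover, the probability that the client is correct and $Z(S|A)\le L-1$ is at most $e^{L-1}e^{-L}$. Thus $Z(S|A)>L-1$ with probability at least $3/4-1/e>1/4$. It follows that
\[
\Psi_0\ge\frac1{16}+\frac14(L-2)_+^\theta\ge\frac{L^\theta}{64},
\]
where the last inequality is checked separately for $L\le4$ and $L>4$. Substituting both estimates into \eqref{eq:hybrid} proves (b).
\end{proof}

\section{Applications}

\subsection{Block Encoding}

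Theorem~\ref{th:main} gives a trade-off between the rate and the size of the messages.

\begin{corollary}\label{cor:tradeoff}
For every $0<\varepsilon<1$ there are $\delta>0$, an integer $\kappa$, and an infinite family of symmetric instances with the following properties. A member with $k$ messages satisfies $\lambda^*(N,2)=\beta$ for $N=\kappa k^\delta$, and each of its schemes of message size $L$ has information rate at least $N^{-\varepsilon}\sqrt{N/L}\,\beta$. In particular, for all $n$ and $q$,
\[
\lambda(n,q)\ \ge\ N^{-\varepsilon}\sqrt{\frac N{n\ln q}}\ \lambda^*(N,2).
\]
\end{corollary}

\begin{proof}
Take $\theta=(1+\varepsilon)/2$, and choose $T$ with $(2T)^{\varepsilon/4}\ge24$. Let $\delta=\ln(2T)/\ln|\cU|$, so that $N=\kappa(2T)^D=\kappa k^\delta$. By Theorem~\ref{th:main}, the information rate of a scheme for $\cI_D$, divided by $\beta$, is at least
\[
\frac{12^{-D}}{256}\Bigl(\frac{T^D}L\Bigr)^{1-\theta}
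\ \ge\ \frac{24^{-D}}{256\,\kappa}\Bigl(\frac NL\Bigr)^{(1-\varepsilon)/2}
\ \ge\ \frac{N^{-3\varepsilon/4}}{512\,\kappa}\sqrt{\frac NL}.
\]
The last step uses $N/L\le2N$. For large $D$ we have $512\kappa\le N^{\varepsilon/4}$.
\end{proof}

\begin{corollary}\label{cor:poly}
There are an absolute constant $c>0$ and an infinite family of symmetric instances in which a binary vector linear code attains $\beta$, while
\[
\lambda(n,q)\ge k^c\beta\qquad\text{whenever }n\log_2q\le k^c .
\]
The same bound holds for the information rate of every scheme with $L\le k^c$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:tradeoff} with $\varepsilon=1/8$, and put $c=\delta/4$. If $L\le k^c\le N^{1/4}$, then $N^{-1/8}\sqrt{N/L}\ge N^{1/4}\ge k^c$.
\end{proof}

\subsection{Longer Messages vs.\ Disjoint Copies}

Alon et al.\ \cite{AHLSW08} also studied a second kind of amortization, in which one server handles $t$ disjoint copies of an instance with one-bit messages. On our instances, this does not recover the gain of block encoding.

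\begin{corollary}
For every instance of Corollary~\ref{cor:poly} and every $t\ge1$, a $(1,2)$ index code for $t$ disjoint copies of the instance has length at least $t\,k^c\beta$.
\end{corollary}

\begin{proof}
Let $X^1,\dots,X^t$ be independent uniform messages for the copies, and let $Y$ be the broadcast, of length $\ell$. Each pair $(X^i,Y)$ is a scheme for one copy. By independence, $\ell\ln2\ge\sum_iI(X^i;Y)\ge t\,k^c\beta\ln2$.
\end{proof}

\subsection{Network Coding}

An Index Coding instance gives a multiple unicast network $\mathcal N_B$ in the usual way. Every source is joined to a common encoder and to the sinks that hold its message. The encoder is joined to a relay by $B$ parallel edges, and the relay is joined to every sink by $B$ parallel edges. In an $(n,q)$ network code, every message and every edge carries $n$ symbols from an alphabet of size $q$.

\begin{corollary}
For the instances of Corollary~\ref{cor:poly}, the network $\mathcal N_\beta$ has a binary vector linear solution. If $B<k^c\beta$, then $\mathcal N_B$ has no $(n,q)$ solution, linear or not, with $n\log_2q\le k^c$.
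\end{corollary}

\begin{proof}
The number $\beta=(M/T)^D$ is an integer, and the code of Theorem~\ref{th:main}(a) solves $\mathcal N_\beta$. Conversely, the symbols sent by the encoder in an $(n,q)$ solution of $\mathcal N_B$ form an $(n,q)$ index code of rate $B$.
\end{proof}

\section{Conclusion}

We showed that the advantage of block encoding in Index Coding, observed for linear codes in \cite{ESG08}, can be polynomial in the size of the instance. This holds against all non-linear codes on short messages, and already for undirected side information graphs. On these instances a vector linear code is optimal, and every code that comes within a constant factor of it needs messages of polynomial length.

Two quantitative questions remain. The exponent $c$ given by our proof is extremely small, and we do not know the largest possible one. Also, block length $N$ gains a factor of at least $N^{1/2-\varepsilon}$ on our instances and at most $N$ on any instance. Our argument does not close this gap, since \eqref{eq:parameters} requires $\theta>1/2$.

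\end{document}
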